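# The Convergence Rate of AD³ from Pythagoras' Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that alternating directions dual decomposition (AD³) reaches an $\epsilon$-accurate dual objective in $O(1/\epsilon)$ iterations, the main theorem of Martins et al. (2012). An iteration of AD³ splits a sum of two orthogonal vectors into two new summands and then projects each summand. Expanding the squared length of this sum produces a single cross term, which bounds the dual error. The proof uses one optimality condition and no general theory of splitting methods. Its constant is one fifth of the original one and cannot be reduced by any further constant factor.

## 1 Introduction

Finding the *maximum a posteriori* (MAP) configuration of a graphical model is NP-hard, so one often solves a linear programming relaxation (LP-MAP) instead. Dual decomposition does this one factor at a time, with Lagrange multipliers driving the factors toward agreement. Subgradient updates of the multipliers give an iteration bound of $O(1/\epsilon^2)$ (Komodakis et al., 2007). Martins et al. (2012, 2015) obtained $O(1/\epsilon)$ for AD³, which applies the *alternating directions method of multipliers* (ADMM) to the same decomposition.

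Their proof has three stages. It establishes a rate for a variational inequality, following He and Yuan (2012) and Wang and Banerjee (2012). It applies that rate at two test points. It then bounds the multipliers by a separate Lyapunov argument from Boyd et al. (2011). The simplest later analysis of ADMM that we know is due to Lu and Yang (2023), who first recast the algorithm as a proximal point method in a suitable seminorm.

We start instead from an older picture, due to Mahey et al. (1995), in which an iteration is a decomposition followed by two projections. They use it to control the distance to a solution. We measure the distance to a different point, built from the local MAP configurations at the averaged multipliers. With this choice, the same elementary calculation bounds the dual objective. We obtain:

- A proof of the AD³ rate that consists of two short displays and a sum, with a constant five times smaller (Proposition 1).
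- An example showing that this bound is tight (Proposition 2).
- Convergence of the iterates, from the same two displays (Proposition 3).

Section 2 sets up the problem, and Section 3 states the algorithm and proves the rate. Section 4 compares the proof with earlier ones, and Section 5 concludes. The appendices prove Propositions 2 and 3, which the main proof does not use.

## 2 Background

### 2.1 Factor Graphs

Consider a factor graph with variables $i\in\mathcal V$, factors $\alpha\in\mathcal F$, and edges $(i,\alpha)\in\mathcal E$. Variable $i$ has a finite set of states $\mathcal Y_i$ and a nonempty set of adjacent factors $\mathcal N(i)$. The unary log-potentials are distributed among the adjacent factors in any fixed way.

Let $\mathcal Y_\alpha\neq\emptyset$ be the set of configurations of factor $\alpha$ with finite score. Hard constraints are thus handled by omitting the forbidden configurations. The vector $\theta$ stacks all the finite scores.

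Let $\mathcal Q$ be the product of the probability simplices on the sets $\mathcal Y_\alpha$. A point $q\in\mathcal Q$ gives each factor a distribution $q_\alpha$. Let $A$ be the marginalization matrix: $Aq$ has one block for each edge $(i,\alpha)$, namely the marginal of $q_\alpha$ on variable $i$.

### 2.2 LP-MAP Inference and Its Dual

Among vectors with one block per edge, we distinguish two subspaces:

$$
\mathcal S:=\{p \mid p_{i\alpha}\text{ does not depend on }\alpha\},
\qquad
\Lambda:=\Big\{\lambda \;\Big|\; \sum_{\alpha\in\mathcal N(i)}\lambda_{i\alpha}=0\text{ for all } i\Big\}.
$$

They are orthogonal complements. The orthogonal projection $\Pi$ onto $\mathcal S$ replaces the blocks at each variable by their average, and $I-\Pi$ projects onto $\Lambda$.

The relaxation and its dual are

$$
\boxed{\ \textbf{LP-MAP-P:}\quad \text{maximize } \theta^\top q \ \text{ over } q\in\mathcal Q \text{ with } Aq\in\mathcal S\ }
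$$

$$
\boxed{\ \textbf{LP-MAP-D:}\quad \text{minimize } g(\lambda):=\max_{q\in\mathcal Q}\,\big(\theta^\top q+\lambda^\top Aq\big)\ \text{ over } \lambda\in\Lambda.\ }
$$

We write the Lagrangian as

$$
L(q,p,\lambda):=\theta^\top q+\lambda^\top(Aq-p).
$$

By orthogonality, $g(\lambda)=\max_{q\in\mathcal Q}L(q,p,\lambda)$ for all $p\in\mathcal S$ and $\lambda\in\Lambda$.

## 3 Alternating Directions Dual Decomposition (AD³)

### 3.1 The Algorithm

Fix a penalty $\eta>0$. Let $\lambda^0=0$, and let every block of $p^0\in\mathcal S$ be a uniform distribution. For $t=1,2,\dots$, AD³ performs the updates

$$
\begin{aligned}
\textbf{Broadcast:}\quad & q^t\in\arg\max_{q\in\mathcal Q}\ \theta^\top q+(\lambda^{t-1})^\top Aq-\tfrac{\eta}{2}\|Aq-p^{t-1}\|^2,\\
\textbf{Gather:}\quad & p^t:=\Pi Aq^t,\\
\textbf{Multiplier update:}\quad & \lambda^t:=\lambda^{t-1}-\eta\,(Aq^t-p^t).
\end{aligned}
$$

This is Algorithm 2 of Martins et al. (2012), with each global marginal copied onto the edges of its variable. Ties in the broadcast step may be broken arbitrarily. Since $Aq^t-p^t=(I-\Pi)Aq^t$, we have $p^t\in\mathcal S$ and $\lambda^t\in\Lambda$ for all $t$.

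### 3.2 Convergence Analysis

#### 3.2.1 Convergence rate

**Proposition 1 (Dual convergence rate).** *Let $\bar\lambda_T:=\frac1T\sum_{t=1}^T\lambda^t$ and $D:=\sum_{i\in\mathcal V}|\mathcal N(i)|\,(1-|\mathcal Y_i|^{-1})$. For every $T\ge1$ and every $\lambda\in\Lambda$,*

$$
g(\bar\lambda_T)-g(\lambda)\le\frac{C(\lambda)}{T},
\qquad\text{where}\qquad
C(\lambda):=\frac{\eta D}{2}+\frac{\|\lambda\|^2}{2\eta}.
$$

*In particular, if $\lambda^*$ solves LP-MAP-D, then $0\le g(\bar\lambda_T)-g(\lambda^*)\le\epsilon$ whenever $T\ge C(\lambda^*)/\epsilon$.*

**Proof.** Put $\mu^t:=\lambda^{t-1}-\eta(Aq^t-p^{t-1})$, so that $\lambda^t=(I-\Pi)\mu^t$. The gradient of the broadcast objective at its maximizer $q^t$ is $\theta+A^\top\mu^t$. As $\mathcal Q$ is convex,

$$
(\theta+A^\top\mu^t)^\top q^t\ \ge\ (\theta+A^\top\mu^t)^\top q\qquad\text{for all } q\in\mathcal Q. \tag{1}
$$

Let $q\in\mathcal Q$ attain the maximum defining $g(\bar\lambda_T)$. Put $p:=\Pi Aq$ and

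$$
E_t:=\eta^2\|p^t-p\|^2+\|\lambda^t-\lambda\|^2 .
$$

Then

$$
\begin{aligned}
E_{t-1}&=\|\eta(p^{t-1}-p)+(\lambda^{t-1}-\lambda)\|^2\\
&=\|\eta(Aq^t-p)+(\mu^t-\lambda)\|^2\\
&\ge E_t+2\eta\,(\mu^t-\lambda)^\top(Aq^t-p).
\end{aligned}\tag{2}
$$

The first line is Pythagoras' theorem, and the second is the definition of $\mu^t$. For the third, expand the square. The vectors $p^t-p$ and $\lambda^t-\lambda$ are orthogonal projections of $Aq^t-p$ and $\mu^t-\lambda$, and projection does not increase length.

The cross term satisfies

$$
\begin{aligned}
(\mu^t-\lambda)^\top(Aq^t-p)&=L(q^t,p,\mu^t)-L(q^t,p,\lambda)\\
&\ge L(q,p,\mu^t)-g(\lambda)\\
&=L(q,p,\lambda^t)-g(\lambda).
\end{aligned}\tag{3}
$$

The inequality uses (1) and the definition of $g$. The last line holds because $\mu^t-\lambda^t\in\mathcal S$ is orthogonal to $Aq-p\in\Lambda$.

Since $L$ is affine in its last argument, the values $L(q,p,\lambda^t)$ for $t=1,\dots,T$ average to $L(q,p,\bar\lambda_T)=g(\bar\lambda_T)$. Inserting (3) into (2) and summing therefore gives

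$$
2\eta T\,\big(g(\bar\lambda_T)-g(\lambda)\big)\le E_0=\eta^2\|\Pi(Aq-p^0)\|^2+\|\lambda\|^2 .
$$

Finally, a distribution $u$ on $k$ states has squared distance $\|u\|^2-1/k\le1-1/k$ from the uniform one. Summing over the edges gives $\|Aq-p^0\|^2\le D$, so $E_0\le2\eta\,C(\lambda)$. ∎

The theorem of Martins et al. (2012, Propositions 7 and 13) is the case $\lambda=\lambda^*$, with the larger constant $5\,C(\lambda^*)$.

**Remark on indexing.** Their two statements omit the factor $1/T$ in $\bar\lambda_T$, and the second sums over $t=0,\dots,T-1$. Their proof uses the average defined above. The shifted average is covered as well. If $q$ attains $g(0)$, then
$$g(0)-g(\lambda)\le-\lambda^\top(Aq-p^0)\le\|\lambda\|\sqrt D\le C(\lambda).$$
Convexity of $g$ and Proposition 1 then bound the error of the shifted average by $2C(\lambda)/T$.

#### 3.2.2 Tightness

The next proposition shows that $C$ cannot be replaced by $\kappa C$ for any absolute constant $\kappa<1$.

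**Proposition 2 (Tightness).** *For every $\eta>0$ and $T\ge1$, there is a model with one binary variable and two factors, and a dual solution $\lambda^*$, such that*

$$
g(\bar\lambda_T)-g(\lambda^*)=\frac{T^2-T}{T^2+1}\cdot\frac{C(\lambda^*)}{T}.
$$

**Proof.** See Appendix A. ∎

#### 3.2.3 Convergence of the iterates

The parts discarded by the two projections in (2) are the primal and dual residuals of ADMM, up to scaling. Keeping them gives convergence without averaging.

**Proposition 3 (Convergence).** *Suppose that LP-MAP-P is feasible. Then $Aq^t-p^t\to0$, the multipliers $\lambda^t$ converge to a solution of LP-MAP-D, and $p^t\to Aq^*$ for a solution $q^*$ of LP-MAP-P. Every limit point of $(q^t)$ solves LP-MAP-P.*

**Proof.** See Appendix B. ∎

With arbitrary tie-breaking, $q^t$ itself need not converge. If $\theta=0$ and a single factor joins two binary variables, then any distribution with uniform marginals solves every broadcast step.

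## 4 Related Work

**Sources of the argument.** AD³ is a scaled instance of the method of partial inverses (Spingarn, 1983), as is progressive hedging (Rockafellar and Wets, 1991). Its description through the pair $(Aq^t,\mu^t)$ and two projections is the proximal decomposition of Mahey et al. (1995); see also Alves and Lima (2017). Mahey et al. prove convergence, and a linear rate for strongly monotone Lipschitz operators.

When $(p,\lambda)$ is a solution, (2) is in essence their contraction estimate, and Appendix B follows the classical argument from there. Our addition is to apply (2) at $p=\Pi Aq$, for a point $q$ that is generally infeasible, and to read the cross term as in (3). We know of no earlier derivation of the dual rate along these lines.

**Other proofs of the rate.** Bounds of order $1/T$ for averaged iterates of ADMM and related methods appear in He and Yuan (2012), Wang and Banerjee (2012), Davis and Yin (2014), Tang and Zhang (2015), and Chambolle and Pock (2016). Fu et al. (2013) prove a primal rate for a related MAP algorithm. Summing the decrements of a squared distance is the standard device in this literature, and we use it too. Our smaller constant can also be extracted from the estimate of Wang and Banerjee by a suitable choice of test point. The contribution claimed here is the proof.

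The four-line argument of Lu and Yang (2023, Theorem 1) concerns an abstract proximal iteration. To reach AD³, one first needs their Lemma 3, which rearranges the ADMM updates into a subdifferential inclusion with a positive semidefinite $3\times3$ block matrix. One must then re-index the iterates, since their multiplier update lies between the two primal updates. Finally, one chooses a test point and estimates the initial seminorm, which mixes $\lambda^*$ with $q^1$. The table compares the complete routes from the algorithm to the theorem.

| | Martins et al. (2012) | Via Lu and Yang (2023) | Proposition 1 |
|---|---|---|---|
| Reformulation | Variational inequality | Block-matrix inclusion, re-indexed | None |
| Subproblem optimality conditions | Two | Two | One |
| Quadratic identities | Three-point and four-point | Three-point, in a seminorm | One square, expanded two ways |
| Sequences averaged | $q,p,\lambda$ | $q,p,\lambda$ | $\lambda$ |
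| Estimate needed besides the size of the simplices | Bound on all multipliers | Initial seminorm | None |

The saving comes from the fact that the gather step is a projection onto a subspace, which holds for every factor graph. The other two routes also treat ADMM with an arbitrary second block. Our argument does not, and the AD³ theorem does not require it.

## 5 Conclusions

The $O(1/\epsilon)$ bound for AD³ follows from the optimality of the broadcast step and the orthogonality of consensus vectors and multipliers. The proof applies to arbitrary factors, including hard constraints, and to every fixed penalty $\eta>0$.

Proposition 1 also needs no primal or dual solution to exist. Since it holds for every $\lambda\in\Lambda$, the values $g(\bar\lambda_T)$ always converge to $\inf_\Lambda g$. This includes the infeasible relaxations that can arise inside branch-and-bound.

## Appendix A. Proof of Proposition 2

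Attach two unary factors to one binary variable, so that $A=I$ and $D=1$. Let $v:=((1,-1),(-1,1))\in\Lambda$ and $\theta:=\frac{\eta T}{2}v$.

Taking $q=p^0$ shows that $g\ge0$ on $\Lambda$. Hence $\lambda^*:=-\theta$ is optimal, with $g(\lambda^*)=0$ and $C(\lambda^*)=\eta(T^2+1)/2$.

We claim that $p^t=p^0$ and $\lambda^t=-\frac{\eta t}{2}v$ for $0\le t\le T$. This holds at $t=0$. If it holds at $t-1$, then $q^t$ is the Euclidean projection onto $\mathcal Q$ of

$$
p^0+\eta^{-1}(\theta+\lambda^{t-1})=p^0+\tfrac{T-t+1}{2}\,v .
$$

For $t\le T$, this projection is the vertex $p^0+\frac12v$. Since $\Pi v=0$, the claim follows at $t$.

Thus $\bar\lambda_T=-\frac{\eta(T+1)}{4}v$ and $\theta+\bar\lambda_T=\frac{\eta(T-1)}{4}v$. As $\max_{q\in\mathcal Q}v^\top q=2$, we get $g(\bar\lambda_T)=\eta(T-1)/2$, which is the stated value. ∎

## Appendix B. Proof of Proposition 3

Displays (2) and (3) hold for every $q\in\mathcal Q$ and $\lambda\in\Lambda$, with $p=\Pi Aq$. By Pythagoras' theorem, the slack in (2) is exactly

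$$
\delta_t:=\eta^2\|Aq^t-p^t\|^2+\|\mu^t-\lambda^t\|^2 .
$$

Call $(q,\lambda)\in\mathcal Q\times\Lambda$ an *optimal pair* if $Aq\in\mathcal S$ and $\theta^\top q=g(\lambda)$. Such a pair solves both problems by weak duality, and one exists by linear programming duality. For an optimal pair we have $p=Aq$, so the last line of (3) vanishes and

$$
E_t+\delta_t\le E_{t-1}. \tag{4}
$$

Hence $\delta_t\to0$, and in particular $Aq^t-p^t\to0$. By (4) and the compactness of $\mathcal Q$, the sequence $(q^t,p^t,\lambda^t)$ is bounded.

Let $(\hat q,\hat p,\hat\lambda)$ be the limit of any convergent subsequence. Since $\delta_t\to0$, we have $A\hat q=\hat p\in\mathcal S$, and $\mu^t\to\hat\lambda\in\Lambda$ along the subsequence. Passing to the limit in (1) gives

$$
g(\hat\lambda)=\theta^\top\hat q+\hat\lambda^\top A\hat q=\theta^\top\hat q .
$$

So $(\hat q,\hat\lambda)$ is an optimal pair, which proves the assertion about limit points.

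Now form $E_t$ with this pair. It is nonincreasing by (4) and tends to zero along the subsequence, so it tends to zero. Therefore $p^t\to A\hat q$ and $\lambda^t\to\hat\lambda$. ∎
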